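# How Wide Must a ReLU Network Be to Sort? Sharp Exponents at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network of constant depth and linear width can approximate any one order statistic of $d$ uniform inputs to very high accuracy. We determine the cost of approximating all $d$ of them. For every fixed number $L\ge2$ of hidden layers, the width needed to sort to a small inverse-polynomial error is $d^{1+1/(L-1)+o(1)}$. For narrower networks we find the scaling law of the error: at width $d^{1+\kappa}$ with $\kappa\le 1/(L+1)$, the optimal squared error is $d^{-\kappa L+o(1)}$. The lower bounds allow arbitrary weights. They rest on a decomposition of the input distribution into Gaussians of nearly full rank on which the network is affine. Sorting is thus a single $1$-Lipschitz target for which every additional layer saves a polynomial factor in width.

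## 1 Introduction

Depth separations for neural networks are usually proved for targets designed for the purpose [Tel16, ES16]. A more recent line of work studies functions that arise on their own, starting with order statistics. The maximum of $d$ numbers can be approximated with width $O(d)$ and depth $O(\log\log d)$ [SRV24]. Dutta, Safran and Valiant [DSV26] then showed that constant depth and linear width suffice, with exponentially small error, even for the median.

Much less is known about the whole sorted vector. Two hidden layers of width $O(d^2)$ approximate it by comparing all pairs [DSV26], and sorting networks compute it with linear width and depth $O(\log d)$ [AKS83]. To our knowledge, no superlinear lower bound on approximation was known for three or more hidden layers. The result for the median shows that fully connected layers can do far more than comparators, so we ask:

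> *How wide must a network with $L$ hidden layers be to approximately sort $d$ numbers, if its weights are unrestricted?*

The usual lower bound technique counts linear pieces along a line [Tel16, Yar17, SS17]. It does not answer this question. Sorting has $O(d^2)$ pieces on any line, and a few layers of linear width can produce more than that. We need an argument in which the resource is the number of neurons *per input coordinate*.

| Width $d^{1+\kappa}$ | Lower bound on the risk | Upper bound on the risk |
|---|---|---|
| $0<\kappa\le\frac1{L+1}$ | $d^{-\kappa L-o(1)}$ (Theorem 3) | $d^{-\kappa L+o(1)}$ (Theorem 5) |
| $\frac1{L+1}<\kappa<\frac1{L-1}$ | $\Omega(d^{-22})$ (Theorem 4) | $d^{-L/(L+1)+o(1)}$ (Theorem 5) |
| $\kappa>\frac1{L-1}$ | – | $d^{-\omega(1)}$ (Theorem 5) |

*Table 1: The best squared error for sorting with a fixed number $L\ge 2$ of hidden layers.*

### 1.1 Our Contributions

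We first prove a restriction principle. A network of width $Kd$ and depth $L$ is affine on typical Gaussian pieces of the input distribution, where the pieces have scale about $K^{-L}$ and almost full rank. We then show that sorting is far from affine on these pieces, and that one further hidden layer cannot resolve three-way ties. Finally, we construct networks that refine their estimates of all order statistics by a factor of $K$ in each layer.

**Theorem 1 (Informal).** *Fix a number $L\ge2$ of hidden layers.*

- *Sorting to squared error $d^{-\alpha}$, for $0<\alpha\le L/(L+1)$, takes width $d^{1+\alpha/L+o(1)}$.*
- *Sorting to squared error $d^{-A}$, for any large constant $A$, takes width $d^{1+1/(L-1)+o(1)}$.*

*In both cases this width is necessary and sufficient.*

High accuracy therefore costs about $d^2, d^{3/2}, d^{4/3},\dots$ neurons with $2,3,4,\dots$ hidden layers.

### 1.2 Related Work

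**Order statistics.** Safran, Reichman and Valiant [SRV24] prove that approximating the maximum with two hidden layers needs width $\Omega(d^2)$, assuming exponentially bounded weights. For deeper networks, the approximation lower bounds of [SRV24, DSV26] are linear in $d$. For *exact* computation, Safran [Saf26a] proves that the maximum needs width $\Omega(d^{1+1/(2^{L-1}-1)})$. For exact sorting, comparing its $d!$ pieces with the bound $(ew/d)^{dL}$ on the number of linear regions [STR18] gives $w\gtrsim d^{1+1/L}$. Theorem 4 has a larger exponent than both of these for every $L\ge3$, and it tolerates error.

On the constructive side, [DSV26] approximate the median with four hidden layers and width about $d^{5/3}$. At the same depth we obtain all ranks with width $d^{4/3+o(1)}$, although our error is polynomially rather than exponentially small. Safran [Saf26b] gives an exponential depth hierarchy for other targets. Our gaps are polynomial, but they are tight and concern one function at all depths.

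**Parallel sorting.** Sorting in $k$ rounds takes $\Theta(d^{1+1/k})$ comparisons on average, for fixed $k$ [AA88]. Neither direction transfers to networks. A neuron can test an arbitrary linear form and pass on a real number, while a comparison algorithm routes its data for free.

**Techniques.** Random restrictions are a standard tool for threshold circuits [IPS97, KW16], and Gaussian analogues are used for polynomial threshold functions [KM22]. We combine them with conditioning on a few linear measurements. Such conditioning, followed by a variance bound for a quadratic statistic, gives the lower bound on attention heads in [MSWE25]. Theorem 4 follows the plan of [SRV24], which linearizes the lower layers and reduces to the maximum of three numbers. Its last step adapts the Fourier argument of [ES16] to a bounded domain with unbounded weights. Our construction iterates Bahadur's quantile approximation [Bah66], and it isolates elements by the branching positions of a compressed trie [Mor68].

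**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $d$ is larger than an absolute constant. For a random vector $Y$, let $\operatorname{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$.

## 2 Problem Setup

**Target and risk.** For $x\in\mathbb R^d$, let $\operatorname{sort}(x)=(x_{(1)},\dots,x_{(d)})$ list the coordinates in nondecreasing order, and let $N_x(\theta)=|\{i:x_i\le\theta\}|$. The risk of $f:\mathbb R^d\to\mathbb R^d$ is
$$R(f)=\mathbb E\|f(x)-\operatorname{sort}(x)\|^2,\qquad x\sim\mathrm{Unif}([0,1]^d).$$
The best constant predictor has risk $d/(6(d+1))$, so the trivial error is of order one.

**Networks.** A network of *depth* $L\ge1$ and *width* $w$ has $L$ hidden layers, each with at most $w$ ReLU neurons, followed by an affine output layer. The convention of [SRV24, DSV26] calls this depth $L+1$. The weights are arbitrary reals. Our lower bounds also allow skip connections between any two layers, and our constructions use none. By padding, we assume $w\ge d$.

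## 3 Limitations of Narrow Networks

The lower bounds are stated in terms of the scales
$$\sigma_J=\frac{c_0}{\tau}\Big(\frac{c_0\,d}{L\tau w}\Big)^{J},\qquad \tau=6\sqrt{\log(Lw)},\qquad c_0=10^{-4}.$$
For fixed $L$ and polynomial width, $\sigma_J$ equals $(d/w)^J$ up to logarithmic factors.

### 3.1 Networks are affine on Gaussian pieces

**Proposition 2.** *Consider a network of depth $L$ and width $w$, an integer $0\le J\le L$, and integrable functions $h_1,h_2:[0,1]^d\to[0,\infty)$. There exist a closed convex set $P\subseteq[0,1]^d$, a point $\mu\in P$, and an orthogonal projection $\Pi$ with $\operatorname{tr}(I-\Pi)\le d/200$ such that the following hold.*

1. *The outputs of the first $J$ hidden layers are affine on $P$.*
2. *The vector $X\sim\mathcal N(\mu,\sigma_J^2\Pi)$ satisfies $\Pr(X\notin P)\le d^{-16}$.*
3. *For $i=1,2$, we have $\mathbb E[h_i(X)\mathbf 1\{X\in P\}]\le4\,\mathbb E h_i(x)$.*

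The idea is to zoom in on a random point by a factor of about $w/d$ per layer. After zooming, the number of neurons whose sign is still uncertain is a small fraction of $d$. We condition on their exact values, which costs only that many dimensions and keeps the law Gaussian. The proof is in Appendix A.1.

### 3.2 Each layer reduces the risk by at most the width per coordinate

**Theorem 3.** *If $\sigma_L\ge C(\log d)^2/d$, then every network $f$ of depth $L$ and width $w$ has $R(f)\ge c\,\sigma_L$.*

**Remark.** Here $L$ may grow with $d$. In particular, at width $d\cdot\mathrm{polylog}(d)$, risk $d^{-\alpha}$ for any constant $\alpha>0$ requires depth $\Omega(\log d/\log\log d)$.

On a Gaussian piece of scale $\sigma$, each input coordinate moves by about $\sigma$. Each order statistic moves far less, because the coordinates keep exchanging places. An affine approximation of the sorted vector must therefore be nearly constant. The empirical distribution of a nearly constant vector cannot reproduce the second-order fluctuations of that of the input at frequencies near $1/\sigma$. Appendix A.2 makes this precise.

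### 3.3 High accuracy costs one more layer

**Theorem 4.** *If $\sigma_{L-1}\ge10/d$, then every network $f$ of depth $L$ and width $w$ has $R(f)\ge c\,d^{-6}w^{-8}$.*

For this result we linearize only $L-1$ layers. At any scale above $10/d$, three coordinates still compete for the same rank. The remaining hidden layer must then approximate $\max(0,u_1,u_2)$, which it can do only at a polynomial rate. The details are in Appendix A.3.

## 4 Networks That Attain the Lower Bounds

**Theorem 5.** *Fix $L\ge1$ and let $d\to\infty$.*

1. *For fixed $0<\kappa\le1/(L+1)$, some network of depth $L$ and width at most $d^{1+\kappa}$ has risk at most $d^{-\kappa L+o(1)}$.*
2. *For $L\ge2$ and fixed $A>0$, some network of depth $L$ and width $d^{1+1/(L-1)+o(1)}$ has risk at most $d^{-A}$.*

The network follows a $K$-ary tree over the ranks. Each node holds an estimate of one quantile, together with the inputs in a window around that estimate. One layer counts the inputs below the estimates of the children and passes each input to the appropriate child windows. The counts then correct the estimates at the next level.

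The main difficulty is that a child receives its inputs scattered over many mostly empty neurons. Compacting them in a separate layer would lose the exponent, and hashing would count some inputs more often than others. We instead use a small fixed family of linear tests that selects every element of a sparse set *exactly once*. The construction is given in Appendix B.

**Corollary 6.** *Fix $L\ge2$. The least width at which depth $L$ attains risk $d^{-\alpha}$ is $d^{1+\alpha/L+o(1)}$ for fixed $0<\alpha\le L/(L+1)$, and $d^{1+1/(L-1)+o(1)}$ for fixed $\alpha>22$.*

*Proof.* Let $w=\lfloor d^{1+\kappa}\rfloor$. For $\kappa<1/L$, Theorem 3 gives risk at least $d^{-\kappa L-o(1)}$. For $\kappa<1/(L-1)$, Theorem 4 gives risk at least $cd^{-22}$, since $w\le d^2$. Theorem 5 gives the matching upper bounds, with the endpoint $\alpha=L/(L+1)$ covered by the remark at the end of Appendix B. ∎

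## 5 Conclusion

We determined the exponent of the width that ReLU networks need for sorting at every fixed depth, both at moderate and at high polynomial accuracy. One order statistic can be approximated with linear width at constant depth, but the sorted vector cannot.

Two questions remain. For $1/(L+1)<\kappa<1/(L-1)$ we show that the optimal risk is inverse polynomial, but we do not identify its exponent. Our constructions also use quasi-polynomial weights and address polynomial accuracy, and we do not know whether the same width suffices for exponentially small error.

## A Details of Section 3

### A.1 Proof of Proposition 2

We construct a random vector $X$ and reveal information about it in stages. After stage $l$, the revealed information determines a triple $(\mu,\Pi,P)$ with two properties: the conditional law of $X$ is $\mathcal N(\mu,\sigma_l^2\Pi)$, and the first $l$ layers are affine on $P$.

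**Stage 0.** Let $p$ be the convolution of $\mathbf 1_{[c_0,1-c_0]}$ with the density of $\mathcal N(0,\sigma_0^2)$. Then $p\le1$ and $\int_0^1(1-p)\ge2c_0$. Generate the coordinates independently as follows.

- With probability $1-2c_0$, draw $\mu_i$ uniformly from $[c_0,1-c_0]$ and let $X_i\sim\mathcal N(\mu_i,\sigma_0^2)$.
- Otherwise, draw $\mu_i$ from the density on $[0,1]$ proportional to $1-p$, and let $X_i=\mu_i$.

Reveal $\mu$ and the projection $\Pi$ onto the coordinates of the first kind, and set $P=[0,1]^d$. We have $\mathbb E\operatorname{tr}(I-\Pi)=2c_0d$ and $\Pr(X\notin P)\le2de^{-\tau^2/2}$. On $[0,1]$ the density of $X_i$ is at most $p+(1-p)=1$. Hence, for every $h\ge0$,
$$\mathbb E\big[h(X)\mathbf 1\{X\in[0,1]^d\}\big]\le\mathbb Eh(x).\tag{1}$$
Later stages do not change $X$, so (1) remains valid.

**Stage $l\ge1$.** On $P$, the pre-activations of layer $l$ agree with affine functions $\phi_j(z)=\langle a_j,z\rangle+b_j$, which are determined by what has been revealed. Let $\rho=\sigma_l/\sigma_{l-1}=c_0d/(L\tau w)\le1/2$. Enlarging the probability space, write $X$ as the sum of
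$$\mu'\sim\mathcal N\big(\mu,(\sigma_{l-1}^2-\sigma_l^2)\Pi\big)$$
and a conditionally independent $\mathcal N(0,\sigma_l^2\Pi)$ vector. Reveal $\mu'$.

Call neuron $j$ *critical* if $|\phi_j(\mu')|<\tau\sigma_l\|\Pi a_j\|$. A neuron with $\Pi a_j=0$ is never critical. For any other neuron, bounding the Gaussian density of $\phi_j(\mu')$ by its maximum gives
$$\Pr(j\text{ is critical})\le\frac{2\tau\rho}{\sqrt{2\pi(1-\rho^2)}}\le\tau\rho.$$
The expected number of critical neurons is thus at most $w\tau\rho=c_0d/L$.

Now reveal $\phi_j(X)$ for all critical $j$. The conditional law of $X$ is Gaussian with covariance $\sigma_l^2\Pi'$, where $\Pi'$ projects onto the vectors in the range of $\Pi$ that are orthogonal to every critical $a_j$. Replace $\Pi$ by $\Pi'$ and $\mu$ by the new conditional mean. The rank drops by at most the number of critical neurons.

Assign to each critical neuron the sign of $\phi_j(X)$, and to each other neuron the sign of $\phi_j(\mu')$, counting zero as positive. Intersect $P$ with the corresponding closed halfspaces. Layer $l$ is affine on the new $P$. The vector $X$ always lies in the halfspace of a critical neuron, and it leaves that of any other neuron with probability at most $e^{-\tau^2/2}$.

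**Choosing a piece.** After stage $J$,
$$\mathbb E\operatorname{tr}(I-\Pi)\le3c_0d,\qquad\Pr(X\notin P)\le(2d+Lw)(Lw)^{-18}\le3d^{-17}.$$
Apply Markov's inequality over the revealed information. The trace exceeds $d/200$ with probability at most $0.06$. The conditional probability of $X\notin P$ exceeds $12d^{-17}$ with probability at most $1/4$. By (1), each of the two inequalities in item 3 fails conditionally with probability at most $1/4$. These probabilities sum to less than one, so some outcome satisfies all the requirements.

Finally, $P$ has measure greater than $1/2$ under a law symmetric about $\mu$. It therefore contains two points with midpoint $\mu$, and so $\mu\in P$. ∎

### A.2 Proof of Theorem 3

We compare vectors through their counting functions, using
$$D(x,y)=\int_{\mathbb R}(N_x(\theta)-N_y(\theta))^2\,d\theta.$$
The first lemma shows that an affine map of small variance cannot track the counts of a Gaussian vector.

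**Lemma 7.** *Let $X\sim\mathcal N(\mu,\sigma^2\Pi)$, where $\Pi$ is an orthogonal projection with $\operatorname{tr}(I-\Pi)\le d/200$. Let $Y\in\mathbb R^d$ be an affine function of $X$ with $\operatorname{Var}(Y)\le\sigma^2d/200$. Then $\mathbb ED(X,Y)\gtrsim\sigma d$.*

*Proof.* Write $X=\mu+\sigma\Pi g$ and $Y_k=\nu_k+\sigma\langle b_k,g\rangle$, with $g\sim\mathcal N(0,I)$ and $\sum_k\|b_k\|^2\le d/200$. Fix $\omega$ with $s=\omega\sigma\in[1/2,1]$, and define
$$S_\omega=\sum_k\big(e^{\mathrm i\omega X_k}-e^{\mathrm i\omega Y_k}\big),\qquad T_\omega=\sum_je^{-\mathrm i\omega\mu_j}(g_j^2-1).$$
Then $\mathbb E|T_\omega|^2=2d$. The identity $\mathbb E[e^{\mathrm i\langle v,g\rangle}(g_j^2-1)]=-v_j^2e^{-\|v\|^2/2}$ gives
$$-s^{-2}\,\mathbb E[S_\omega T_\omega]=\sum_{k,j}e^{\mathrm i\omega(\mu_k-\mu_j)}\Pi_{kj}^2e^{-s^2\Pi_{kk}/2}-\sum_{k,j}e^{\mathrm i\omega(\nu_k-\mu_j)}b_{kj}^2e^{-s^2\|b_k\|^2/2}.$$

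The diagonal terms of the first sum add up to at least $e^{-1/2}\sum_k(2\Pi_{kk}-1)\ge0.6d$. Its other terms have total modulus at most $\sum_k\Pi_{kk}(1-\Pi_{kk})\le d/200$. The second sum has modulus at most $d/200$. Hence $|\mathbb E[S_\omega T_\omega]|\ge d/8$, and Cauchy–Schwarz yields $\mathbb E|S_\omega|^2\ge d/128$.

The Fourier transform of $N_X-N_Y$ has modulus $|S_\omega|/|\omega|$. By Plancherel's theorem,
$$\mathbb ED(X,Y)\ge\frac1{2\pi}\int_{1/(2\sigma)}^{1/\sigma}\frac{d}{128\,\omega^2}\,d\omega=\frac{\sigma d}{256\pi}.\qquad∎$$

We next relate $D$ to the distance between sorted vectors. For $x\in[0,1]^d$, let $\Gamma(x)$ be the least $\Gamma\ge0$ such that every interval $I\subseteq[0,1]$ contains between $d|I|/2-\Gamma$ and $2d|I|+\Gamma$ coordinates of $x$.

For uniform $x$, apply Chernoff's bound to the $O(d^2)$ intervals with endpoints in $\mathbb Z/d$. Rounding a general interval changes the bounds by $O(1)$, so $\Pr(\Gamma(x)>C\log d)\le d^{-2}$. Since $\Gamma\le d$ always, it follows that $\mathbb E\Gamma(x)^2\lesssim\log^2d$.

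**Lemma 8.** *For $x\in[0,1]^d$ and $y\in\mathbb R^d$,*
$$D(x,y)\le3d\|\operatorname{sort}(x)-y\|^2+\Gamma(x)^2.$$
*If also $y\in[0,1]^d$, then*
$$d\|\operatorname{sort}(x)-\operatorname{sort}(y)\|^2\le4D(x,y)+2\Gamma(x)^2.$$

*Proof.* Write $D=D(x,y)$, $\Gamma=\Gamma(x)$ and $W=\|\operatorname{sort}(x)-\operatorname{sort}(y)\|^2$. By the rearrangement inequality, $W\le\|\operatorname{sort}(x)-y\|^2$.

Let $\Omega$ be the set of $(\theta,u)\in\mathbb R\times(0,d]$ with $u$ between $N_x(\theta)$ and $N_y(\theta)$. Up to a null set, it is also the set where $\theta$ lies between $x_{(\lceil u\rceil)}$ and $y_{(\lceil u\rceil)}$. Put $V=|u-N_x(\theta)|$ and $H=|\theta-x_{(\lceil u\rceil)}|$. Integrating over vertical and horizontal sections gives
$$D=2\iint_\Omega V,\qquad W=2\iint_\Omega H.$$

The number $V$ lies between the numbers of coordinates of $x$ in the open and in the closed interval with endpoints $\theta$ and $x_{(\lceil u\rceil)}$. Hence $V\le2dH+\Gamma$, and $V\ge dH/2-\Gamma$ when $\theta\in[0,1]$.

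Since $|\Omega|\le\sqrt{dW}$, we get $D\le2dW+2\Gamma\sqrt{dW}\le3dW+\Gamma^2$. If $y\in[0,1]^d$, then $\theta\in[0,1]$ on $\Omega$ and $|\Omega|\le\sqrt D$. In that case $dW/2\le D+2\Gamma\sqrt D\le2D+\Gamma^2$. ∎

**Proof of Theorem 3.** Write $\sigma=\sigma_L$ and $R=R(f)$. We may assume $R\le\sigma$.

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the smoothed count $\tilde N_x(\theta)=\sum_i\psi((\theta-x_i)/\sigma)$. Let $Z_x(\theta)$ be $N_x(\theta)-\tilde N_x(\theta)$ minus its mean under the uniform distribution. Each coordinate contributes to $N_x-\tilde N_x$ a function bounded by one and supported on an interval of length $\sigma$. By independence, $\mathbb E\int Z_x^2\le\sigma d$.

Apply Proposition 2 with $J=L$ and
$$h_1(x)=\|f(x)-\operatorname{sort}(x)\|^2,\qquad h_2(x)=\frac1{\sigma d}\int Z_x^2+\frac{\Gamma(x)^2}{\log^2d},$$
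noting that $\mathbb Eh_2(x)\lesssim1$. Let $X$ be the resulting Gaussian vector. Let $Y$ be the affine function of $X$ that equals $f(X)$ on $P$, and put $G=Y-\operatorname{sort}(X)$.

*Step 1: $Y$ is close to $\operatorname{sort}(X)$.* Write $\|G\|_{L^q}=(\mathbb E\|G\|^q)^{1/q}$. Every Gaussian vector, centered or not, has $L^4$ norm at most twice its $L^2$ norm. Also $\|X\|_{L^2}\le\sqrt{2d}$. Therefore
$$\|G\|_{L^4}\le2\|Y\|_{L^2}+2\|X\|_{L^2}\le2\|G\|_{L^2}+4\sqrt{2d}.$$
Splitting on the event $X\in P$ and using Hölder's inequality gives $\|G\|_{L^2}\le2\sqrt R+d^{-4}\|G\|_{L^4}$. It follows that $\mathbb E\|G\|^2\lesssim R+d^{-7}\lesssim\sigma$.

*Step 2: $\operatorname{sort}(X)$ has small variance.* By the Gaussian Poincaré inequality,
$$\int\operatorname{Var}(\tilde N_X(\theta))\,d\theta\le\sum_i\mathbb E\int\psi'\big((\theta-X_i)/\sigma\big)^2d\theta\lesssim\sigma d.$$
Let $X'$ be an independent copy of $X$. Since $N_X-N_{X'}=\tilde N_X-\tilde N_{X'}+Z_X-Z_{X'}$, the bound on $h_2$ gives
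$$\mathbb E[D(X,X')\mathbf 1\{X,X'\in P\}]\lesssim\sigma d.$$
When $X,X'\in P$, use the second part of Lemma 8. Otherwise, use $\|\operatorname{sort}(X)-\operatorname{sort}(X')\|\le\|X-X'\|$ and Cauchy–Schwarz. This yields
$$\operatorname{Var}(\operatorname{sort}(X))\lesssim\sigma+\frac{\log^2d}d+d^{-7}\lesssim\sigma.$$

*Step 3: comparing the counts.* Steps 1 and 2 give $\operatorname{Var}(Y)\lesssim\sigma$. As $\sigma d\ge C\log^2d$, this is at most $\sigma^2d/200$ for large $C$. Lemma 7 then gives $\mathbb ED(X,Y)\gtrsim\sigma d$.

In the other direction, the first part of Lemma 8 gives $\mathbb E[D(X,Y)\mathbf 1\{X\in P\}]\lesssim dR+\log^2d$. We always have $D(X,Y)\le d\int|N_X-N_Y|\le d^{3/2}\|G\|$, so the event $X\notin P$ contributes $O(d^{3/2-8})$. Thus $\sigma d\lesssim dR+\log^2d$, which implies $R\gtrsim\sigma$ for large $C$. ∎

### A.3 Proof of Theorem 4

A *ridge function* on $\mathbb R^2$ is a continuous function that is constant along some direction. Let $\chi(u)=\max(0,u_1,u_2)$.

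**Lemma 9.** *If $F$ is the sum of an affine function and $w\ge1$ ridge functions, then for every $r>0$,*
$$\int_{\|u\|\le r}(F-\chi)^2\gtrsim r^4w^{-8}.$$

*Proof.* Let $n=w+3$ and $h=r/(3n)$. Let $v_1,\dots,v_w$ be unit vectors along which the ridge functions are constant. Let the last three $v_j$ be $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. Define
$$A_j\varphi(u)=\int_{-1}^1(1-|t|)\,\varphi(u+htv_j)\,dt,\qquad\mathcal T=\prod_{j=1}^n(I-A_j).$$
The operator $\mathcal T$ is convolution with a signed measure supported in the disc of radius $nh$. Its Fourier multiplier is
$$m(\omega)=\prod_j\big(1-\operatorname{sinc}^2(h\langle\omega,v_j\rangle/2)\big)\in[0,1],$$
where $\operatorname{sinc}t=\sin(t)/t$. So $\mathcal T$ is a contraction on $L^2(\mathbb R^2)$. The factors commute, and $I-A_j$ annihilates affine functions and functions constant along $v_j$. Hence $\mathcal TF=0$.

The function $\chi$ is locally affine away from the three rays in directions $-e_1$, $-e_2$ and $e_1+e_2$. If $\|u\|>2nh$, the disc of radius $nh$ around $u$ avoids the origin and meets at most one of these rays. On that disc, $\chi$ is affine plus at most one ridge function, constant along the ray. So $\mathcal T\chi(u)=0$.

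If $\|u\|\le2nh$, the value $\mathcal T\chi(u)=\mathcal T(\chi-F)(u)$ involves only points of norm at most $r$. Consequently,
$$\|\mathcal T\chi\|_{L^2(\mathbb R^2)}^2\le\int_{\|u\|\le r}(F-\chi)^2.$$

It remains to bound the left side from below. We have $(\partial_1+\partial_2)\chi=1-\mathbf 1\{u_1<0,u_2<0\}$, so $\partial_1\partial_2(\partial_1+\partial_2)\chi=-\delta_0$ as distributions. Applying $\mathcal T$ and taking Fourier transforms gives, for almost every $\omega$,
$$|\widehat{\mathcal T\chi}(\omega)|=\frac{m(\omega)}{|\omega_1\omega_2(\omega_1+\omega_2)|}\ge\frac{m(\omega)}{\|\omega\|^3}.$$

Let $\Lambda=8n/h$. Since $\int_{\mathbb R}\operatorname{sinc}^2(ht/2)\,dt=2\pi/h$, each $\operatorname{sinc}^2$ term has average at most $4/(h\Lambda)=1/(2n)$ over the disc $\|\omega\|\le\Lambda$. So $m$ has average at least $1/2$ there, and $m^2$ has average at least $1/4$. By Plancherel's theorem, $\|\mathcal T\chi\|_{L^2}^2\gtrsim\Lambda^{-4}=(r/(24n^2))^4$. ∎

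**Proof of Theorem 4.** Apply Proposition 2 with $J=L-1$ and $h_1=h_2=\|f-\operatorname{sort}\|^2$, and write $\sigma=\sigma_{L-1}$. On $P$, each output of $f$ is an affine function plus a combination of $w$ ReLUs of affine functions.

*Step 1: three competing coordinates.* At least $d/2$ indices satisfy $1-\Pi_{ii}\le1/100$. Their means lie in $[0,1]$ and $\sigma\ge10/d$, so three of these means are within $\sigma$ of each other. Label these indices $1,2,3$. Bounding the largest eigenvalue of a principal submatrix of $I-\Pi$ by its trace gives
$$\|(I-\Pi)v\|^2\le0.03\|v\|^2\quad\text{for all $v$ supported on }\{1,2,3\}.\tag{2}$$

Let $U=(X_1-X_3,X_2-X_3)/\sigma$. Its mean lies in $[-1,1]^2$, and by (2) the eigenvalues of its covariance lie in $[0.97,3]$. Its density is therefore at least an absolute constant on the disc of radius $2$.

By Gaussian regression, $X=X^\circ+\sigma VU$, where $X^\circ$ is independent of $U$ and the deterministic matrix $V\in\mathbb R^{d\times2}$ has rows of norm $O(1)$. By construction, $X^\circ_1=X^\circ_2=X^\circ_3$.

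*Step 2: the other coordinates stay away.* For $j>3$ we have $X^\circ_j-X^\circ_3=\langle e_j+v,X\rangle$, where $v$ is supported on $\{1,2,3\}$ and its entries sum to $-1$. Thus $\|v\|^2\ge1/3$ and $\|e_j+v\|\le2\|v\|$. By (2),
$$\|v\|\,\|\Pi(e_j+v)\|\ge\langle v,\Pi(e_j+v)\rangle\ge(1-2\sqrt{0.03})\|v\|^2.$$
So $X^\circ_j-X^\circ_3$ is Gaussian with standard deviation at least $\sigma/3$. By a union bound, with probability at least $3/4$ we have $|X^\circ_j-X^\circ_3|\ge\sigma/(10d)$ for all $j>3$.

Let $r=c/d$ for a small constant $c$. On this event, no other coordinate crosses the first three while $\|U\|\le r$. Hence there is a rank $k$, depending only on $X^\circ$, such that
$$X_{(k)}=X_3+\sigma\chi(U)\qquad\text{whenever }\|U\|\le r.$$

*Step 3: restricting to a plane.* The set $\{u:X^\circ+\sigma Vu\in P\}$ is convex. If it misses a point of the unit disc, it misses an open halfplane whose boundary passes through that point. The vector $U$ lies in this halfplane with probability at least an absolute constant. Since $\Pr(X\notin P)\le d^{-16}$, the set contains the unit disc with probability at least $3/4$.

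With probability at least $1/2$, the vector $X^\circ$ satisfies both events. For such $X^\circ$, Lemma 9 applies to $(f_k(X)-X_3)/\sigma$ as a function of $U$. Using the lower bound on the density of $U$,
$$4R(f)\ge\mathbb E[h_1(X)\mathbf 1\{X\in P\}]\gtrsim\sigma^2r^4w^{-8}\gtrsim d^{-6}w^{-8}.\qquad∎$$

## B Proof of Theorem 5

### B.1 Selecting each element exactly once

**Lemma 10.** *For integers $p,\Delta\ge1$, there is a family of at most $Q=(4p)^\Delta$ tests. Each test consists of a set $T\subseteq\{0,1\}^p$ and an affine function $E$ on $\mathbb R^{\{0,1\}^p}$ with integer coefficients. Say that the test passes on $S\subseteq\{0,1\}^p$ if $E(\mathbf 1_S)=0$. Then, whenever $|S|\le\Delta$:*

1. *every passing test has $|S\cap T|=1$;*
2. *every $j\in S$ satisfies $S\cap T=\{j\}$ for exactly one passing test.*

*Proof.* A test is specified by an integer $a\ge0$, sizes $\Delta\ge s_0>\dots>s_a=1$, positions $h_1,\dots,h_a\in[p]$, and bits $b_1,\dots,b_a$. There are at most $2^\Delta(2p)^\Delta$ choices.

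Let $T_0=\{0,1\}^p$, let $T_t=\{j\in T_{t-1}:j_{h_t}=b_t\}$, and set $T=T_a$. The test imposes the equations
$$|S\cap T_t|=s_t\quad(0\le t\le a),\qquad\sum_{j\in S\cap T_{t-1}}j_h=s_{t-1}\sum_{j\in S\cap T}j_h\quad(t\in[a],\ h<h_t).$$
They are affine in $\mathbf 1_S$. For $|S|\le\Delta$, their residuals $e_1,e_2,\dots$ are integers of absolute value at most $\Delta^2$. Hence $E=\sum_q(2\Delta^2+1)^qe_q$ vanishes exactly when all of them hold.

The first group of equations implies item 1. It also says that the strings of $S\cap T_{t-1}$ do not all agree at position $h_t$. Given the first group, the second says that these strings all agree with the selected string at the positions before $h_t$.

So a test passes and selects $j$ if and only if, for every $t$, the position $h_t$ is the first at which the strings of $S\cap T_{t-1}$ disagree, $b_t=j_{h_t}$, and the $s_t$ are the resulting sizes. Given $S$ and $j\in S$, this recursion determines exactly one test. ∎

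### B.2 A tree of quantile estimates

Fix $A>0$ and an integer $r\ge0$. Let $\lambda=\log d$, and let $K=d^{\Omega(1)}$ be an integer with
$$K^{r+1}\le d/(5\lambda^2).\tag{3}$$
Set
$$n_l=d/K^l,\qquad\Delta=\lceil\sqrt{\log d}\rceil,\qquad B=8d^{(A+10)/\Delta},\qquad p=\lceil2\log_2d\rceil,\qquad\gamma=d^{-A-12}.$$
Both $B$ and $Q=(4p)^\Delta$ are $d^{o(1)}$, so $K\ge B$ for large $d$. By (3), we have $\lambda\sqrt{n_{l-1}}<n_l/2$ for $1\le l\le r$, and $\lambda\sqrt{n_r}<n_r$.

Partition $[d]$ into *level-$l$ blocks* of $g_l$ consecutive indices, the last possibly shorter, where $g_0=1$ and $g_l=\lceil K/B\rceil K^{l-1}$. A level-$l$ block is a union of at most $K$ blocks of level $l-1$. There are at most $2Bn_l$ blocks of level $l$.

Write $N=N_x$. Call $x$ *good* if the following hold for all $0\le l\le r$.

- **(G1)** For $\theta,\theta'\in[0,1]$ with $|\theta-\theta'|\le2K^{-l}$, we have $|N(\theta')-N(\theta)-d(\theta'-\theta)|\le\lambda\sqrt{n_l}$.
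- **(G2)** No interval of length $4K^{-l}$ contains more than $\Delta$ coordinates from one level-$l$ block.
- **(G3)** The coordinates are at distance more than $\gamma$ from each other and from the grid $\mathbb Z/(2dK^r)$.

Bernstein's inequality for intervals with endpoints in $\mathbb Z/d$ shows that (G1) fails with probability $d^{-\omega(1)}$. Condition (G2) is trivial for $l=0$. For $l\ge1$, the probability that $\Delta$ other coordinates from the block of $i$ lie in $[x_i,x_i+4K^{-l}]$ is at most $(4g_lK^{-l})^\Delta\le(8/B)^\Delta=d^{-A-10}$. Condition (G3) fails with probability $O(\gamma d^3)$. Hence $x$ is good with probability $1-O(d^{-A-9})$, where the constant may depend on $r$. We assume that $x$ is good until Appendix B.4.

Consider the complete $K$-ary tree of height $r$. The $m$-th node $v$ at level $l$ has *target rank* $u_v=(m-\frac12)n_l$. Give the root the *anchor* $0$, and give each child $v'$ of a node $v$ the anchor
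$$\theta_{v'}=\theta_v+\frac{u_{v'}-N(\theta_v)}d.\tag{4}$$
The *window* of a level-$l$ node $v$ is $[\theta_v-2K^{-l},\theta_v+2K^{-l}]$. All anchors and window endpoints lie on the grid of (G3).

**Lemma 11.** *Every level-$l$ node $v$ has $\theta_v\in[0,1]$ and $|N(\theta_v)-u_v|\le n_l/2$, and its window contains those of its children. If $v$ is a leaf and $k\in[d]$ satisfies $|k-u_v|\le n_r/2$, then $x_{(k)}$ lies in the window of $v$, and*
$$\Big|x_{(k)}-\theta_v-\frac{k-N(\theta_v)}d\Big|\le\frac{\lambda\sqrt{n_r}}d.\tag{5}$$

*Proof.* The two bounds hold at the root. Suppose they hold for a node $v$ at level $l-1$, and let $v'$ be a child. Then $|u_{v'}-N(\theta_v)|\le n_{l-1}$, so $|\theta_{v'}-\theta_v|\le K^{-(l-1)}$. Since $K\ge2$, the windows are nested.

If $\theta_{v'}>1$, then (G1) for the pair $\theta_v,1$ gives $d<u_{v'}+n_l/2$, which is impossible. If $\theta_{v'}<0$, the pair $\theta_v,0$ gives $u_{v'}<n_l/2$, which is also impossible. So $\theta_{v'}\in[0,1]$, and (G1) gives $|N(\theta_{v'})-u_{v'}|\le\lambda\sqrt{n_{l-1}}<n_l/2$.

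For a leaf, $|k-N(\theta_v)|\le n_r$. At the right end of the window, $N$ either equals $d$ or, by (G1), exceeds $N(\theta_v)+n_r$. At the left end, it either equals $0$ or is less than $N(\theta_v)-n_r$. So the window contains $x_{(k)}$, and (5) is (G1) for the pair $\theta_v,x_{(k)}$. ∎

### B.3 One hidden layer per level

**Gates.** Let $z$ and $E$ be affine functions of the previous layer. Suppose that on good inputs $E$ is an integer and $|z|\le4\Delta+1$. For an interval $I\subseteq[-5,5]$, one layer can compute
$$\mathbf 1\{E=0,\ z\in I\}\qquad\text{and}\qquad z\,\mathbf 1\{E=0,\ z\in I\}$$
with $O(1)$ neurons, provided that $z$ is more than $\gamma$ away from the endpoints of $I$ whenever $E=0$.

To see this, take the function $\mathbf 1_I(t)$ or $t\mathbf 1_I(t)$, interpolate linearly within distance $\gamma$ of the endpoints, and evaluate it at $t=z+(4\Delta+10)E$. We call these units *gates*, and we also count clipping to $[0,1]$ as a gate. Every gate is bounded by $6$ on all inputs, good or not.

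**Invariant.** After $l$ hidden layers, the following quantities are affine functions of layer $l$, for every level-$l$ node $v$.

- The numbers $\theta_v$ and $N(\theta_v)/d$.
- For each level-$l$ block, a *group* of at most $KQ$ *registers*. Each coordinate $x_i$ of the block that lies in the window of $v$ occupies exactly one register, which holds the pair $(1,x_i-\theta_v)$. All other registers hold $(0,0)$.

For $l=0$, the group of block $\{i\}$ is the single register $(1,x_i)$.

Label the registers of each group by distinct $p$-bit strings, which is possible since $KQ\le d^2$. By (G2), at most $\Delta$ of them are occupied, so Lemma 10 applies. For each test $t$ of each group of $v$, let $E_t$ be its affine function of the occupancy bits. Let $z_t$ be the sum of the second entries of the registers in its set $T$. The passing tests of $v$ are then in bijection with the coordinates $x_i$ in the window of $v$, and such a test has $z_t=x_i-\theta_v$.

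**Layer $l$.** Let $v$ be at level $l-1$ and let $v'$ be a child. By (4), the shift $s=\theta_{v'}-\theta_v$ is affine in layer $l-1$. For each test $t$ of $v$, use gates to create the register
$$(1,\ z_t-s)\cdot\mathbf 1\{E_t=0,\ |z_t-s|\le2K^{-l}\}.$$
Place it in the group of $v'$ whose block contains the block of $t$. Each group receives at most $KQ$ registers. Since the windows are nested, every coordinate in the window of $v'$ is stored exactly once.

Both anchors lie in the window of $v$, so
$$N(\theta_{v'})=N(\theta_v)+\sum_t\big(\mathbf 1\{E_t=0,\ z_t-s\in[-5,0]\}-\mathbf 1\{E_t=0,\ z_t\in[-5,0]\}\big).$$
We compute these indicators by gates, and we pass $\theta_{v'}$ and $N(\theta_v)/d$ through clipping gates. By (G3), all gates are exact, which restores the invariant.

Level $l-1$ has at most $K^{l-1}\cdot2Bn_{l-1}=2Bd$ groups. The layer therefore has width $O(dBQK)=d^{1+o(1)}K$.

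### B.4 Producing the output

Assign each rank $k$ to a leaf $v$ with $|k-u_v|\le n_r/2$.

In both constructions below, the width is at most $d^3$, and each output is an affine combination of gates with bounded coefficients. The squared error is thus $O(d^7)$ on the whole cube. Inputs that are not good contribute at most $d^{-A}$ to the risk for large $d$.

**Proof of part 1.** Take $r=L$, $A=1$ and $K=\lfloor d^\kappa/(CBQ\lambda^2)\rfloor=d^{\kappa-o(1)}$, for a large constant $C$. Then (3) holds and the width is at most $d^{1+\kappa}$. Let output $k$ be
$$\theta_v+\frac{k-N(\theta_v)}d,$$
which is affine in layer $L$. By (5), the squared error on good inputs is at most $\lambda^2n_L/d=\lambda^2K^{-L}$. The risk is therefore at most $d^{-\kappa L+o(1)}$. ∎

**Proof of part 2.** Take $r=L-2$ and $K=\lfloor(d/(5\lambda^2))^{1/(L-1)}\rfloor$. Then (3) holds, and both $K$ and $n_r$ equal $d^{1/(L-1)+o(1)}$. The last two hidden layers run the all-pairs procedure of [DSV26] inside each leaf.

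For all tests $t\ne t'$ of a leaf $v$, layer $L-1$ computes
$$y_t=z_t\mathbf 1\{E_t=0\},\qquad a_t=\mathbf 1\{E_t=0,\ z_t\le0\},\qquad a_{t,t'}=\mathbf 1\{E_t=E_{t'}=0,\ z_{t'}\le z_t\}.$$
For the last gate, merge the two equations into $E_t+ME_{t'}=0$, with an integer $M$ larger than every value of $|E_t|$ on good inputs. Distinct passing tests select distinct coordinates, so the gates are exact by (G3). The layer also passes on $\theta_v$ and $N(\theta_v)/d$.

The integer
$$k_t=N(\theta_v)-\sum_{t'}a_{t'}+1+\sum_{t'\ne t}a_{t,t'}$$
is affine in layer $L-1$. If $t$ passes, $k_t$ is the rank of the selected coordinate among all $d$ inputs. If $t$ fails, then $y_t=0$.

Layer $L$ passes on $\theta_v$ and computes $y_t\mathbf 1\{k_t=k\}$ for each test $t$ of $v$ and each rank $k$ assigned to $v$. By Lemma 11, the window of $v$ contains $x_{(k)}$. Hence the output
$$\theta_v+\sum_ty_t\mathbf 1\{k_t=k\}$$
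equals $x_{(k)}$ on every good input, and the risk is at most $d^{-A}$.

Each of the $d/n_r$ leaves has at most $2BQn_r$ tests and $O(n_r)$ assigned ranks. The last two layers therefore have width $O(dB^2Q^2n_r)=d^{1+1/(L-1)+o(1)}$. The earlier layers have width $d^{1+o(1)}K$, which satisfies the same bound. ∎

**Remark (the endpoint in Corollary 6).** Taking $r=L$, $A=1$ and the largest $K$ allowed by (3) gives risk $d^{-L/(L+1)}\,\mathrm{polylog}(d)$. The logarithmic factor can be moved into the width as follows.

Let $M$ be a polylogarithmic integer. In layer $L$, give each node $v$ of level $L-1$ a total of $KM$ children, with target ranks spaced $n_L/M$ apart and anchors given by (4). Compute only their anchors and counts, and refine the grid in (G3) by a factor of $M$, dividing $\gamma$ by $M$ as well.

This alone does not suffice, because each anchor can miss its target by $\lambda\sqrt{n_{L-1}}$ ranks. We also multiply the branching factor of the first level by $M$, using block sizes $g_l=\lceil KM/B\rceil K^{l-1}$ and refining the grid once more. Every $n_l$ with $l\ge1$ then shrinks by a factor of $M$, and $K^{-l}$ is replaced by $n_l/d$ in (G1), (G2) and the windows. The inequality $\lambda\sqrt{n_{l-1}}<n_l/2$ still holds for $l\le L-1$, with a polynomial margin, so these levels work as before.

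Write $n=d^{1/(L+1)}$, so that now $n_{L-1}\le n^2\,\mathrm{polylog}(d)/M$. By (G1), each rank $k$ has a last-level anchor within $n'/d$ of $x_{(k)}$, where $n'=n\,\mathrm{polylog}(d)/\sqrt M$ and the polylogarithmic factors do not depend on $M$. Require (G1) also at scale $n'$. The output of part 1 then errs by at most $\lambda\sqrt{n'}/d$ when the anchor lies in $[0,1]$.

The anchor can leave $[0,1]$ only for the $O(n')$ most extreme ranks. For those ranks use the fixed anchor $0$ or $1$, whose count is known, which gives error $O(\lambda\sqrt{n'}/d)$. The total squared error on good inputs is $O(\lambda^2n'/d)$. For a large enough polylogarithmic $M$, the risk is at most $d^{-L/(L+1)}$, and the width remains $d^{1+1/(L+1)+o(1)}$.
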